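# AN EXACT CRITERION FOR THE HEREDITARY STRONG CHIP UNDER A UNIFORM RELATIVE INTERIOR-POINT CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\{C,C_i:i\in I\}$ be a system of closed convex sets in a normed linear space, indexed by a compact pseudometric space (any set qualifies, with the zero pseudometric). Suppose that all but finitely many $C_i$ contain a ball of fixed radius, relative to $\operatorname{aff}(C\cap C_i)$, about one common point of the system. We show that all compactly indexed subsystems containing the exceptional sets have the strong conical hull intersection property at a given point if and only if two conditions hold. One concerns normals to lower limits of the sets, and the other excludes almost triangular sequences of normals. No continuity in $i$, finite dimensionality, or finiteness of the active set is assumed, and infinitely many $C_i$ may have empty interior. If $C$ is finite dimensional, the first condition alone is necessary and sufficient, and no interior-point assumption is needed.

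**Key words.** infinite system of convex sets, strong conical hull intersection property, relative interior, triangular sequence

**AMS subject classifications.** Primary, 90C34, 90C25; Secondary, 52A05, 46N10

## 1. Introduction.

A family of convex sets has the strong conical hull intersection property (strong CHIP) if each normal to its intersection is a finite sum of normals to its members. Deutsch, Li, and Ward [4] isolated this property for finite families in constrained interpolation; see [1] for its relation to other regularity notions. Li and Ng extended it to infinite families in [7]. Our point of departure is their following result [8, Theorem 4.1].

**THEOREM LN.** *Let $I$ be a compact metric space, let $C$ and $C_i$ $(i\in I)$ be closed convex sets in a normed space, and let $x_0$ lie in all of them. The system has the strong CHIP at $x_0$ if*

(a) *some point of $C$ is interior to $\bigcap_i C_i$ relative to $\operatorname{aff}C$;*

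(b) *$i\mapsto(\operatorname{aff}C)\cap C_i$ is lower semicontinuous;*

(c) *each pair $\{\operatorname{aff}C,C_i\}$ has the strong CHIP at $x_0$;*

(d) *$C$ is finite dimensional, or $x_0$ is a boundary point of $C_i$ relative to $\operatorname{aff}C$ for only finitely many $i$.*

Theorems 4.2 and 4.3 of [8] exempt finitely many sets from (a), provided that they are polyhedra or satisfy relative interior conditions. Li, Ng, and Pong [9] later derived a stronger property, the SECQ, from finite subsystems, again using a finite dimensional base set, semicontinuity, and interior-point conditions. For general systems there are epigraphical constraint qualifications [5] and reformulations through closedness of the sum of the normal cones [10, 13]. There are also general formulas for subdifferentials of suprema, involving closures or approximate subgradients [2, 3]. In using these for the strong CHIP, one must still decide when finite sums suffice.

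Here we replace (b), (c), and (d) by two conditions on sequences, called (L) and (T); see Definitions 2.1 and 2.2. We also relax (a) to

$$\operatorname{aff}(C\cap C_i)\cap\mathbf B(\bar x,\delta)\subseteq C_i\qquad\text{for all } i\in I\setminus F_0,\tag{1.1}$$

where $\bar x$ is a common point of the system, $\delta>0$, and $F_0$ is finite. The results are as follows.

- Under (1.1), conditions (L) and (T) are necessary and sufficient for the strong CHIP of all compactly indexed subsystems containing $F_0$ (Theorem 4.2). In particular they give the strong CHIP of the whole system.
- Theorems 4.1–4.3 of [8] follow from their finite-index cases (Remark 4.1). The criterion also covers systems with an infinite dimensional base set and infinitely many independent active constraints (Example 5.1).
- For a finite dimensional base set and a lower semicontinuous family, Rockafellar's relative interior theorem extends to infinitely many sets with empty interior, provided that the relative balls have a common radius (Corollary 4.1).
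- For a finite dimensional base set, (L) alone characterizes the strong CHIP of all compactly indexed subsystems (Theorem 5.1).

Necessity refers throughout to this hereditary form of the strong CHIP. For a single system the conditions cannot be necessary, since adjoining the intersection as a new member always produces the strong CHIP. In infinite dimensions the common radius in (1.1) cannot be dropped (Example 5.2).

Several devices in the proofs are borrowed. Working with gauges, or polars, inside an affine hull comes from [8]. Lemma 3.4 is an exhaustion argument modeled on decompositions of measures such as [14]. The use of a minimal closed set follows the pattern of [11]. Triangular arrays of vectors and functionals are familiar from James's work [6].

## 2. Notations and preliminary results.

Throughout, $X$ is a real normed space, not necessarily complete, and $\mathbf B(x,r)$ is a closed ball. The normal cone of a convex set $E$ at $x\in E$ is

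$$N(x;E)=\{u\in X^*:\langle u,z-x\rangle\le0\text{ for all }z\in E\}.$$

The index set $I\ne\emptyset$ is compact for a pseudometric $\rho$. If $\rho\equiv0$, then $I$ is an arbitrary set, every subset is compact, and every sequence converges to every point.

The sets $C$ and $C_i$ are closed and convex, and $x_0$ is a fixed point of $S=C\cap\bigcap_{i\in I}C_i$. For $A\subseteq I$ put

$$S_A=C\cap\bigcap_{i\in A}C_i,\qquad \Sigma_A=N(x_0;C)+\sum_{i\in A}N(x_0;C_i),$$

where only finite sums are taken. Always $\Sigma_A\subseteq N(x_0;S_A)$. We say that *the subsystem $A$ has the strong CHIP at $x_0$* if equality holds. Each element of $\Sigma_A$ is normal to $S_J$ for some finite $J\subseteq A$.

We write $\operatorname{Li}_nE_n$ for the set of limits of convergent sequences $x_n\in E_n$. A map $i\mapsto E_i$ is lower semicontinuous if $E_i\subseteq\operatorname{Li}_nE_{i_n}$ whenever $i_n\to i$. We use the classical sum rule (see [8, Theorem 2.2]): for convex sets $E,E'$ with $E\cap\operatorname{int}E'\ne\emptyset$,

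$$N(x;E\cap E')=N(x;E)+N(x;E')\qquad(x\in E\cap E').\tag{2.1}$$

In the next two definitions $J\subseteq I$ is finite and may be empty.

**DEFINITION 2.1.** *Condition $(\mathrm L_J)$ holds if, whenever $i_n\to i$, there is a subsequence $(i_{n_k})$ such that*

$$N\big(x_0;\operatorname{Li}_kS_{J\cup\{i_{n_k}\}}\big)\subseteq\Sigma_{J\cup\{i,i_1,i_2,\dots\}}.$$

It is enough to check constant sequences and sequences of distinct indices. For constant sequences the condition says that each subsystem $J\cup\{i\}$ has the strong CHIP at $x_0$. The condition does not force semicontinuity. For instance, if $i\mapsto C_i$ takes only finitely many values, in any arrangement, then the constant sequences already decide it.

**DEFINITION 2.2.** *A $J$-triangular sequence consists of indices $i_n\to i$, a bounded sequence $u_n\in N(x_0;S_{J\cup\{i_n\}})$, and points $x_n\in S_{J\cup\{i,i_1,\dots,i_{n-1}\}}$ such that*

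$$\langle u_n,x_n-x_0\rangle>n\sum_{l<n}|\langle u_l,x_n-x_0\rangle|\qquad(n\ge1).\tag{2.2}$$

*Condition $(\mathrm T_J)$ holds if there is no such sequence.*

In all proofs we translate so that $x_0=0$.

**LEMMA 2.1.** *Subsequences of a $J$-triangular sequence are $J$-triangular. Its indices $i_n$ are distinct and lie outside $J$. The restrictions of the $u_n$ to $Z=\operatorname{span}(S_J-x_0)$ span an infinite dimensional space. In particular, $(\mathrm T_J)$ holds if $C$ is finite dimensional.*

*Proof.* The first assertion is clear. Since $\langle u_n,x_n\rangle>0$, we have $x_n\notin C_{i_n}$, which gives the second.

If the span were finite dimensional, there would be $p$ and $R$ such that every $u_n|_Z$ is a combination of $u_1|_Z,\dots,u_p|_Z$ with coefficients of modulus at most $R$. This contradicts (2.2) for $n>\max\{p,R\}$. ∎

**PROPOSITION 2.1.** *Let $J$ be finite. If every countable compact subsystem $A\supseteq J$ has the strong CHIP at $x_0$, then $(\mathrm L_J)$ and $(\mathrm T_J)$ hold.*

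*Proof.* Let $i_n\to i$ and $A=J\cup\{i,i_1,i_2,\dots\}$. This set is compact, and $S_A\subseteq\operatorname{Li}_nS_{J\cup\{i_n\}}$. Hence $(\mathrm L_J)$ holds.

Suppose that $(i_n,u_n,x_n)$ is $J$-triangular. Put $R=\sup_n\|u_n\|$ and $a_n=\langle u_n,x_n\rangle>0$. Recursively choose first $c_k\in(0,2^{-k}]$ and then $n_k>n_{k-1}$ so that

$$c_kR\|x_{n_l}\|\le2^{-k}c_la_{n_l}\quad(l<k),\qquad n_k\ge2/c_k.$$

Then $u=\sum_kc_ku_{n_k}\in N(0;S_A)$, and (2.2) gives

$$\langle u,x_{n_k}\rangle>a_{n_k}\Big(c_k-\frac1{n_k}-c_k\sum_{r>k}2^{-r}\Big)\ge0.$$

For every finite $J'\subseteq A$ we have $x_{n_k}\in S_{J'}$ for large $k$. Thus $u\notin\Sigma_A$, a contradiction. ∎

## 3. Selection of normals, exhaustion, and minimal index sets.

This section proves the central case.

**THEOREM 3.1.** *Suppose that $\bar x\in C$, $\delta>0$, and $\mathbf B(\bar x,\delta)\subseteq C_i$ for all $i\in I$. If $(\mathrm L_\emptyset)$ and $(\mathrm T_\emptyset)$ hold, then the system has the strong CHIP at $x_0$.*

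These hypotheses, with $x_0=0$, are in force throughout the section. Put $m(u)=-\langle u,\bar x\rangle$. For $A\subseteq I$ let

$$N_A=N(0;S_A),\qquad K_A=N\Big(0;\bigcap_{i\in A}C_i\Big),\qquad H_A=\{u\in K_A:m(u)=1\},$$

and let $T_A=\mathbb R_+S_A$, which is a convex cone. Here $K_\emptyset=\{0\}$, and we write $K_i,H_i$ when $A=\{i\}$. By (2.1),

$$N_A=N_\emptyset+K_A,\qquad K_{A\cup B}=K_A+K_B.\tag{3.1}$$

In particular $N_J=\Sigma_J$ for finite $J$. Moreover,

$$m\ge0\ \text{ on }N_I,\qquad \delta\|u\|\le m(u)\quad(u\in K_I).\tag{3.2}$$

So each $H_A$ is convex and weak\* compact.

Let $P_i=\{u:\langle u,x-\bar x\rangle\le1\text{ for all }x\in C_i\}$. For $u\in P_i$ we have

$$\|u\|\le1/\delta,\qquad m(u)\le1,\qquad\langle u,x\rangle\le1-m(u)\quad(x\in C_i).\tag{3.3}$$

By the bipolar theorem, $H_A$ lies in the weak\* closed convex hull of $\bigcup_{i\in A}P_i$.

The first two lemmas select a normal to a single set while controlling it in countably many directions.

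**LEMMA 3.1.** *Let $w\in N_A$ with $m(w)\le1$. Let $e_0\in T_\emptyset$ and $e_1,\dots,e_k\in T_A$ satisfy $\langle w,e_0+\dots+e_k\rangle>\alpha>0$. For every $\varepsilon>0$ there are $j\in A$ and $u\in P_j$ such that*

$$m(u)>1-\varepsilon,\qquad\langle u,e_0+\dots+e_r\rangle>\alpha\quad(0\le r\le k).$$

*Proof.* Put $e=e_0+\dots+e_k\in T_\emptyset$. By (3.1) and (3.2), $w=v+\lambda h$ with $v\in N_\emptyset$, $h\in H_A$, and $0<\lambda\le1$. Hence $\langle h,e\rangle>\beta$ for some $\beta>\alpha$.

For each positive integer $p$, the weak\* continuous linear functional $\langle\cdot,e\rangle+p\,m$ exceeds $\beta+p$ at $h$. It therefore does so at some $u_p\in P_{j_p}$ with $j_p\in A$. By (3.3), $\langle u_p,e\rangle>\beta$ and $m(u_p)\to1$. The last inequality in (3.3) then gives $\limsup_p\langle u_p,e_r\rangle\le0$ for $1\le r\le k$. Take $p$ large. ∎

**LEMMA 3.2.** *Let $j_k\to j_\infty$ and $B=\{j_\infty,j_1,j_2,\dots\}$. Let $e_0\in T_\emptyset$, $e_r\in T_B$ for $r\ge1$, and $\alpha>0$. Suppose that $u_k\in P_{j_k}$, that $m(u_k)\to1$, and that for each $r$ we have $\langle u_k,e_0+\dots+e_r\rangle>\alpha$ for all large $k$. Then there are $j\in B$ and $h\in H_j$ with*

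$$\langle h,e_0\rangle\ge\alpha+\sum_{r\ge1}|\langle h,e_r\rangle|.\tag{3.4}$$

*Proof.* Pass to the subsequence provided by $(\mathrm L_\emptyset)$, and let $u$ be a weak\* cluster point of $(u_k)$. Then $m(u)=1$, and $\langle u,e_0+\dots+e_r\rangle\ge\alpha$ for all $r$. If $z_k\in C\cap C_{j_k}$ and $z_k\to z$, then by (3.3)

$$\langle u_k,z\rangle\le1-m(u_k)+\|z-z_k\|/\delta\to0.$$

Thus $u$ is normal to $\operatorname{Li}_k(C\cap C_{j_k})$, and so $u\in\Sigma_B$. Write $u$ as a finite sum $v+\sum_j\lambda_jh_j$, where $v\in N_\emptyset$, $j\in B$, $h_j\in H_j$, and $\lambda_j>0$. By (3.2), $\sum_j\lambda_j\le1$.

For $w\in N_B$ put $\Phi(w)=\sum_{r\ge0}\langle w,e_r\rangle$. The terms with $r\ge1$ are nonpositive, so $\Phi:N_B\to[-\infty,\infty)$ is well defined, additive, and positively homogeneous. Since $\Phi(u)\ge\alpha$ and $\Phi(v)\le0$, some $h_j$ satisfies $\Phi(h_j)\ge\alpha$. This is (3.4). ∎

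**LEMMA 3.3.** *If $h_k\in H_{j_k}$, $\lambda_k>0$, and $\sum_k\lambda_k<\infty$, then $\sum_k\lambda_kh_k\in\Sigma_I$.*

*Proof.* Put $s_p=h_1+\dots+h_p$ and $J_p=\{j_1,\dots,j_p\}$. We claim that each $t\in I$ admits $p$ such that

$$h_k+ps_p\in N_{J_p\cup\{t\}}\quad\text{whenever }\rho(j_k,t)<1/p.$$

If this fails at $t$, then for every $p$ it fails for some $k(p)$, and necessarily $k(p)>p$. There is then $z_p\in S_{J_p\cup\{t\}}$ with

$$\langle h_{k(p)},z_p\rangle>p\sum_{l\le p}|\langle h_l,z_p\rangle|.$$

Set $p_1=1$ and $p_{n+1}=k(p_n)$. The sequence $(j_{p_{n+1}},h_{p_{n+1}},z_{p_n})$ is $\emptyset$-triangular with limit index $t$. This contradiction proves the claim.

By compactness there are a finite set $E\subseteq I$ and one integer $p$ such that $h_k+ps_p\in N_{J_p\cup E}$ for all $k$. Choose $q\ge p$ so that $\tau=\sum_{k>q}\lambda_k$ satisfies $p\tau\le\min_{l\le p}\lambda_l$. Then

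$$\sum_k\lambda_kh_k=\sum_{k>q}\lambda_k(h_k+ps_p)+\sum_{l\le p}(\lambda_l-p\tau)h_l+\sum_{p<l\le q}\lambda_lh_l.$$

The right side lies in the closed convex cone $N_{J_q\cup E}\subseteq\Sigma_I$. ∎

The next two lemmas take the place of lower semicontinuity. Let $Q=\sum_{i\in I}K_i$.

**LEMMA 3.4.** *If $N_I\ne\Sigma_I$, then there is $y\in H_I\setminus\Sigma_I$ such that*

$$y-q\notin N_I\qquad\text{for all }q\in Q\setminus\{0\}.\tag{3.5}$$

*Proof.* By (3.1) there is $y_0\in K_I\setminus\Sigma_I$. For $w\in N_I$ let

$$\theta(w)=\sup\{m(q):q\in Q,\ w-q\in N_I\}\in[0,m(w)].$$

Using (3.1), recursively choose $q_n\in Q$ and $y_n\in K_I$ with

$$m(q_n)\ge\theta(y_{n-1})/2,\qquad y_{n-1}-q_n-y_n\in N_\emptyset.$$

Then $m(y_n)+\sum_{l\le n}m(q_l)\le m(y_0)$. By (3.2), $(y_n)$ has a weak\* cluster point $y\in K_I$, and $\bar q=\sum_nq_n$ converges in norm.

Each $q_n$ is a finite positive combination of elements of the sets $H_i$, with coefficients summing to $m(q_n)$. So $\bar q\in\Sigma_I$ by Lemma 3.3. As $y_0-\bar q-y\in N_\emptyset$, it follows that $y\notin\Sigma_I$.

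For $k>n$ we have $y_n-y_k\in N_I$, and hence $y_n-y\in N_I$. If $q\in Q$ and $y-q\in N_I$, then $y_n-q\in N_I$, so that

$$m(q)\le\theta(y_n)\le2m(q_{n+1})\to0.$$

Thus $q=0$. Finally $y\neq0$, so we may divide $y$ by $m(y)>0$. ∎

**LEMMA 3.5.** *Let $y\in H_I$ satisfy* (3.5). *Let $A\subseteq I$ be nonempty and compact, and put $U_k=\{i:\rho(i,A)<1/k\}$. If $y\in N_{U_k}$ for all $k$, then $y\in N_A$.*

*Proof.* We first show that for finite $J$ and $\eta>0$ there is $e\in T_I$ with

$$\langle y,e\rangle>-\eta,\qquad\langle h,e\rangle\le-1\quad(h\in H_J).\tag{3.6}$$

If $H_J=\emptyset$, take $e=0$. Otherwise, by (3.5), the weak\* compact convex set $y-\eta H_J$ misses the weak\* closed cone $N_I$. Strict separation gives $e\in\overline{T_I}$ with $\min_{h\in H_J}\langle y-\eta h,e\rangle>0$. Since $H_J$ is bounded, we may take $e\in T_I$. Then

$$\eta\max_{h\in H_J}\langle h,e\rangle<\langle y,e\rangle\le0.$$

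Rescaling $e$ so that the maximum equals $-1$ gives (3.6).

Suppose now that $e_0\in S_A$ and $\langle y,e_0\rangle=2\alpha>0$. We construct $e_k,j_k,u_k$ recursively. Given $j_1,\dots,j_{k-1}$, obtain $e_k$ from (3.6) with $J=\{j_1,\dots,j_{k-1}\}$ and $\eta=2^{-k}\alpha$. Then $\langle y,e_0+\dots+e_k\rangle>\alpha$. Lemma 3.1 gives $j_k\in U_k$ and $u_k\in P_{j_k}$ with

$$m(u_k)>1-1/k,\qquad \langle u_k,e_0+\dots+e_r\rangle>\alpha\quad(r\le k).$$

A subsequence of $(j_k)$ converges to some $j_\infty\in A$. Lemma 3.2, applied along it, yields $j$ and $h\in H_j$ satisfying (3.4). If $j=j_\infty$, then $\langle h,e_0\rangle\le0$. If $j=j_k$ for some $k$, then $|\langle h,e_r\rangle|\ge1$ for all $r>k$. Both alternatives contradict (3.4). ∎

*Proof of Theorem* 3.1. Suppose that $N_I\ne\Sigma_I$, and take $y$ from Lemma 3.4. We construct a $\emptyset$-triangular sequence.

*Step 1: a minimal index set.* Consider the closed sets $A\subseteq I$ with $y\in N_A$. They are nonempty, because $y\notin N_\emptyset$. The intersection of a chain of them is nonempty and compact, and each of its open neighborhoods contains a member of the chain. By Lemma 3.5 the intersection again belongs to the family. Zorn's lemma gives a minimal member $A$.

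No finite $A_0\subseteq A$ has $\rho(\cdot,A_0)=0$ on all of $A$, since Lemma 3.5 would then give $y\in N_{A_0}\subseteq\Sigma_I$. By compactness there are therefore $i_\infty\in A$ and $a_n\in A$ such that the numbers $r_n=\rho(a_n,i_\infty)$ satisfy $0<r_{n+1}<r_n/3$. The compact sets

$$V_n=\{i\in A:\rho(i,a_n)\le r_n/2\}$$

are pairwise disjoint, miss $i_\infty$, and shrink to $i_\infty$. The closure of $A\setminus V_n$ omits $a_n$. By minimality there is $z_n\in S_{A\setminus V_n}$ with $\langle y,z_n\rangle>0$.

*Step 2: normals to the blocks.* Repeated use of (3.1) gives $v\in N_\emptyset$ and $w_l\in K_{V_l}$ such that, for every $n$,

$$y-v-w_1-\dots-w_n\in K_{A\setminus(V_1\cup\dots\cup V_n)}.$$

Hence $\sum_lm(w_l)\le1$. Evaluating at $z_n$ shows that

$$\langle w_n,z_n\rangle>\sum_{l<n}|\langle w_l,z_n\rangle|.$$

In particular $\mu_n=m(w_n)$ is positive, and $\mu_n\to0$. Put $v_n=w_n/\mu_n\in H_{V_n}$ and $d_n=z_n/\langle v_n,z_n\rangle$. Then

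$$\langle v_n,d_n\rangle=1,\qquad|\langle v_l,d_n\rangle|\le\mu_n/\mu_l\quad(l<n).$$

Choosing a subsequence recursively and relabeling, we can arrange that

$$c_{l,n}|\langle v_l,d_n\rangle|\le2^{-n-1}\quad(l<n),\qquad\text{where }c_{l,n}=2n^2\|d_l\|/\delta.$$

Indeed, the numbers $c_{l,n}$ with $l<n$ are known before the $n$th term is chosen.

*Step 3: normals to single sets.* Fix $l$. Let $e_0=d_l$, and let $e_r=c_{l,l+r}d_{l+r}\in T_{V_l}$ for $r\ge1$. Then $\langle v_l,e_0+\dots+e_k\rangle\ge3/4$ for every $k$.

Apply Lemma 3.1 on $V_l$ for each $k$, with $\alpha=1/2$ and $\varepsilon=1/k$. Pass to a subsequence whose indices converge in $V_l$, and apply Lemma 3.2. We obtain $i_l\in V_l$ and $h_l\in H_{i_l}$ with

$$\frac{\|d_l\|}{\delta}\ge\langle h_l,d_l\rangle\ge\frac12+\sum_{n>l}c_{l,n}|\langle h_l,d_n\rangle|.$$

Consequently $|\langle h_l,d_n\rangle|\le1/(2n^2)$ for $l<n$, and

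$$n\sum_{l<n}|\langle h_l,d_n\rangle|<\frac12\le\langle h_n,d_n\rangle.$$

The vector $d_n$ is a positive multiple of $z_n\in S_{\{i_\infty,i_1,\dots,i_{n-1}\}}$. Also $i_n\to i_\infty$ and $\|h_n\|\le1/\delta$. Thus $(i_n,h_n,z_n)$ is $\emptyset$-triangular, contrary to $(\mathrm T_\emptyset)$. ∎

## 4. Relative interior-point conditions and the strong CHIP.

We first transfer Theorem 3.1 to the affine hull of a finite subintersection.

**THEOREM 4.1.** *Suppose that, for some finite $F\subseteq I$, $\bar x\in S$, and $\delta>0$,*

$$(\operatorname{aff}S_F)\cap\mathbf B(\bar x,\delta)\subseteq C_i\qquad(i\in I\setminus F).\tag{4.1}$$

*If $(\mathrm L_F)$ and $(\mathrm T_F)$ hold, then the system has the strong CHIP at $x_0$.*

*Proof.* Let $D=S_F$ and $Z=\operatorname{span}D=\operatorname{aff}D$. Put $E_i=Z\cap C_i$ for $i\notin F$ and $E_i=Z$ for $i\in F$. Then $D\cap E_i=S_{F\cup\{i\}}$. In the normed space $Z$, the system $\{D,E_i:i\in I\}$ satisfies the interior-point hypothesis of Theorem 3.1.

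This system satisfies $(\mathrm T_\emptyset)$, because norm-preserving extensions would turn a triangular sequence for it into an $F$-triangular sequence in $X$.

It also satisfies $(\mathrm L_\emptyset)$. Let $i_n\to i$, and take the subsequence given by $(\mathrm L_F)$. A functional on $Z$ that is normal to the corresponding lower limit extends to an element of $\Sigma_{F\cup\{i,i_1,\dots\}}$. It is therefore normal to $D\cap\bigcap_{j\in J}E_j$ for some finite $J\subseteq\{i,i_1,\dots\}$, and (2.1) in $Z$ decomposes it as required.

Let $u\in N(0;S)$. By Theorem 3.1, $u|_Z$ is a finite sum $v+\sum_jv_j$ of normals in $Z^*$ to $D$ and to sets $E_j$. Extend each $v_j$ to $u_j\in X^*$. Then $u_j\in N(0;S_{F\cup\{j\}})$ and $u-\sum_ju_j\in N(0;D)$. Condition $(\mathrm L_F)$ for constant sequences gives, for every $j\in I$,

$$N(0;D)\subseteq N(0;S_{F\cup\{j\}})\subseteq\Sigma_I.$$

Hence $u\in\Sigma_I$. ∎

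Condition (T) also shows that finitely many indices account for all the affine constraints.

**LEMMA 4.1.** *Let $F_0$ be finite. If $(\mathrm T_{F_0})$ holds, there is a finite $F\supseteq F_0$ such that $S_F\subseteq\overline{\operatorname{aff}}(C\cap C_i)$ for all $i\in I$.*

*Proof.* Let $Y_i=\overline{\operatorname{aff}}(C\cap C_i)$, a closed linear subspace. By compactness it suffices to find, for each $t\in I$, a finite $J$ such that $S_J\subseteq Y_i$ for all $i$ near $t$.

If there is none, choose recursively $i_n$ with $\rho(i_n,t)<1/n$ and

$$x_n\in S_{F_0\cup\{t,i_1,\dots,i_{n-1}\}}\setminus Y_{i_n}.$$

Take $u_n$ of norm one that vanishes on $Y_{i_n}$ and is positive at $x_n$. Then $\langle u_l,x_n\rangle=0$ for $l<n$. So the sequence is $F_0$-triangular, a contradiction. ∎

The main result follows.

**THEOREM 4.2.** *Suppose that* (1.1) *holds for some $\bar x\in S$, $\delta>0$, and finite $F_0\subseteq I$. The following are equivalent.*

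(i) *Every compact subsystem $A\supseteq F_0$ has the strong CHIP at $x_0$.*

(ii) *Conditions $(\mathrm L_J)$ and $(\mathrm T_J)$ hold for every finite $J\supseteq F_0$.*

*Proof.* Proposition 2.1 gives (i)⇒(ii).

Conversely, (1.1) and (ii) pass to compact subsets containing $F_0$, so it suffices to treat $A=I$. Since $C_i$ is closed and $\bar x\in C\cap C_i$, inclusion (1.1) remains true with the closed affine hull. The set $F$ of Lemma 4.1 therefore satisfies (4.1), and Theorem 4.1 applies. ∎

We turn to ways of verifying the two conditions.

**PROPOSITION 4.1.** *Let $F$ be finite, $\bar x\in S$, and $\delta>0$. Let $Y_i\supseteq S_F$ $(i\in I)$ be affine sets with $Y_i\cap\mathbf B(\bar x,\delta)\subseteq C_i$ for $i\notin F$. Suppose that $i\mapsto Y_i\cap C_i$ is lower semicontinuous and that each subsystem $F\cup\{i\}$ has the strong CHIP at $x_0$. Then* (4.1) *and $(\mathrm L_F)$ hold.*

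*Proof.* Inclusion (4.1) is immediate. For $(\mathrm L_F)$ it suffices to show that $i\mapsto S_{F\cup\{i\}}$ is lower semicontinuous.

Let $i_n\to i$ and $x\in S_{F\cup\{i\}}$. Choose $y_n\in Y_{i_n}\cap C_{i_n}$ with $\varepsilon_n=\|x-y_n\|\to0$. If $i_n\in F$ or $\varepsilon_n=0$, put $z_n=x$. Otherwise put $\lambda_n=\varepsilon_n/(\delta+\varepsilon_n)$ and

$$z_n=(1-\lambda_n)x+\lambda_n\bar x=(1-\lambda_n)y_n+\lambda_n\Big(\bar x+\frac{\delta}{\varepsilon_n}(x-y_n)\Big).$$

The first expression lies in $S_F$ and the second in $C_{i_n}$. Clearly $z_n\to x$. ∎

**PROPOSITION 4.2.** *Condition $(\mathrm T_F)$ holds in each of the following cases.*

(a) *Inclusion* (4.1) *holds, and the cones $N(x_0;(\operatorname{aff}S_F)\cap C_i)$, with $i$ outside some finite set, together span a finite dimensional space after restriction to $Z=\operatorname{span}(S_F-x_0)$.*

(b) *$F=\emptyset$, $X$ is reflexive, and $C$ meets $\operatorname{int}\bigcap_iC_i$. Some $f\in X^*$ satisfies $\|x-x_0\|\le\langle f,x-x_0\rangle$ on $C$. Each nonzero $d\in\overline{\operatorname{cone}}(C-x_0)$ lies on the boundary of $\overline{\operatorname{cone}}(C_i-x_0)$ for only finitely many $i$.*

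*Proof.* Suppose that $(i_n,u_n,x_n)$ is $F$-triangular.

(a) By (2.1) in $Z$, write $u_n|_Z=v_n+k_n$, with $v_n$ normal to $S_F$ and $k_n$ normal to $Z\cap C_{i_n}$. The sequence $(k_n)$ is bounded, since

$$\delta\|k_n\|\le-\langle k_n,\bar x\rangle\le-\langle u_n,\bar x\rangle.$$

Moreover, $\langle k_n,x_n\rangle\ge\langle u_n,x_n\rangle$, and $\langle u_l,x_n\rangle\le\langle k_l,x_n\rangle\le0$ for $l<n$. So norm-preserving extensions of the $k_n$ again form a triangular sequence. After finitely many terms are discarded, this contradicts Lemma 2.1.

(b) The bounded sequence $x_n/\langle f,x_n\rangle$ has a weak cluster point $d$, and $\langle f,d\rangle=1$. This point lies in $\overline{\operatorname{cone}}\,C$ and in every $\overline{\operatorname{cone}}\,C_{i_l}$. By (2.2), $\langle u_l,d\rangle=0$ for all $l$.

Write $u_l=v_l+k_l$ with $v_l\in N(0;C)$ and $k_l\in N(0;C_{i_l})$. Then $k_l\ne0$, because $\langle u_l,x_l\rangle>0$. Both summands are nonpositive at $d$, so $\langle k_l,d\rangle=0$. Thus $d$ is a boundary point of $\overline{\operatorname{cone}}\,C_{i_l}$ for infinitely many distinct indices, a contradiction. ∎

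*Remark* 4.1. Assume the hypotheses of any of Theorems 4.1–4.3 of [8]. Let $F$ be their exceptional set $I_1\cup I_2$, which is empty in Theorem LN. The subsystems $F\cup\{i\}$ have the strong CHIP by the finite-index cases of those theorems. Proposition 4.1 applies with $Y_i=\operatorname{aff}C$, or with $Y_i=X$ in their starred versions. Both alternatives in (d) are instances of Proposition 4.2(a). So Theorem 4.1 yields all three results.

In [8] only finitely many sets may lack interior relative to $\operatorname{aff}C$. The next corollary removes this restriction. Part (ii) extends Rockafellar's theorem [12, Corollary 23.8.1].

**COROLLARY 4.1.** *Let $i\mapsto C_i$ be lower semicontinuous. Suppose that $\bar x\in S$, $\delta>0$, $F_0$ is finite, and $(\operatorname{aff}C_i)\cap\mathbf B(\bar x,\delta)\subseteq C_i$ for all $i\notin F_0$.*

(i) *If every finite $J\supseteq F_0$ has the strong CHIP at $x_0$ and satisfies $(\mathrm T_J)$, then the system has the strong CHIP at $x_0$.*

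(ii) *Suppose that $C$ is finite dimensional and $\bar x\in\operatorname{ri}C$, and that for each $i\in F_0$ either $C_i$ is a polyhedron or $\bar x\in\operatorname{ri}C_i$. Then the system has the strong CHIP at every point of $S$.*

*Proof.* (i) For $i\notin F_0$ the closed set $C_i$ contains $(\overline{\operatorname{aff}}\,C_i)\cap\mathbf B(\bar x,\delta)$, so $\operatorname{aff}C_i$ is closed. Lemma 4.1 therefore gives a finite $F\supseteq F_0$ with $S_F\subseteq\operatorname{aff}C_i$ for all $i$. Apply Proposition 4.1 with $Y_i=\operatorname{aff}C_i$, and then Theorem 4.1.

(ii) By [8, Corollary 4.4(a)], a finite system with a finite dimensional base set has the strong CHIP if it has a common point lying in the relative interior of the base set and of each nonpolyhedral member. Together with Lemma 2.1, this verifies the hypotheses of (i). ∎

## 5. Subsystems without interior-point conditions, and examples.

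For a finite dimensional base set, condition (L) produces the required interior point by itself. The following is a counterpart of [8, Theorem 5.1] that needs neither its continuity nor its interior-point hypothesis.

**THEOREM 5.1.** *Let $C$ be finite dimensional. Every compact subsystem has the strong CHIP at $x_0$ if and only if $(\mathrm L_J)$ holds for every finite $J\subseteq I$.*

*Proof.* Necessity is Proposition 2.1. For sufficiency it is again enough to treat the whole system. By Lemma 2.1 and Theorem 4.1, we need only establish (4.1).

Choose a finite $F$ for which $D=S_F$ has the least possible dimension, and let $Z=\operatorname{span}D$. We may assume that $Z\ne\{0\}$. Let $M\subseteq Z^*$ be the convex cone of functionals that are normal at $0$ to $S_J$ for some finite $J\supseteq F$. All these sets $S_J$ span $Z$, so $M\cap(-M)=\{0\}$.

Define a nonnegative Lipschitz function on $Z^*$ and a compact set by

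$$\sigma(u)=\inf_{i\in I}\ \sup\{\langle u,x\rangle:x\in D\cap C_i,\ \|x\|\le1\},\qquad K=\{u:\|u\|=1,\ \sigma(u)=0\}.$$

For $u\in K$, take a convergent sequence $(i_n)$ along which the suprema tend to $0$. Along any subsequence, the lower limit of $D\cap C_{i_n}$ is convex and contains $0$, and $u\le0$ at its points of norm less than one. So $u$ is normal to it, and $(\mathrm L_F)$ gives $u\in M$.

It follows that $0\notin\operatorname{conv}K$. Hence there is $d\in Z$ with $\langle u,d\rangle<0$ for all $u\in K$ (take $d=0$ if $K$ is empty).

We claim that $Z\cap\mathbf B(d/n,1/n^2)\subseteq S$ for some $n$. Otherwise, separation gives indices $i_n$ and unit functionals $u_n\in Z^*$ with

$$0\le\sup_{x\in D\cap C_{i_n}}\langle u_n,x\rangle\le\frac{\langle u_n,d\rangle}{n}+\frac1{n^2}.$$

Then $\sigma(u_n)\to0$ and $\langle u_n,d\rangle\ge-1/n$. A cluster point $u$ of $(u_n)$ lies in $K$ and satisfies $\langle u,d\rangle\ge0$, which is impossible. The claim gives (4.1) with $\bar x=d/n$. ∎

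Since no continuity was used, the topology on $I$ can be discarded altogether.

**COROLLARY 5.1.** *Let $I$ be an arbitrary set. Suppose that $C$ is finite dimensional or that* (1.1) *holds with $F_0=\emptyset$. If every finite or countable subsystem has the strong CHIP at $x_0$, then every subsystem has it.*

*Proof.* Take $\rho\equiv0$, and combine Proposition 2.1 with Theorem 5.1 or Theorem 4.2. ∎

The first example satisfies our criterion but neither alternative of (d).

*Example* 5.1. Let $I$ be any infinite set, with $\rho\equiv0$. In the Hilbert space $X=\mathbb R\times\ell_2(I)$ put

$$C=\{(s,z):\|z\|\le s\},\qquad C_i=\{(s,z):2z_i\le s\},\qquad x_0=0.$$

Every constraint is active, and the normals $(-1,2e_i)$ are linearly independent. No $C_i$ is redundant, since the point $(1,e_i)\in C$ violates only $C_i$.

Each $C_i$ contains $\mathbf B((1,0),1/3)$. For distinct indices $i_n$ we have $z_{i_n}\to0$ for every $z$, so $\operatorname{Li}_n(C\cap C_{i_n})=C$. Together with (2.1), this gives $(\mathrm L_\emptyset)$.

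A nonzero $(s,z)\in C$ has $s>0$, so $2z_i=s$ for only finitely many $i$. Proposition 4.2(b), with $f(s,z)=2s$, gives $(\mathrm T_\emptyset)$. Hence the system has the strong CHIP at $0$.

If $C$ is replaced by $X$, then for distinct $i_n$ and any further index $i$, the choices $u_n=(-1,2e_{i_n})$ and $x_n=(0,e_{i_n})$ form a triangular sequence. The strong CHIP now fails, since $\sum_n2^{-n}u_n$ is not a finite sum of normals. ∎

The second example shows that the radius in (1.1) may not depend on $i$. It also shows that Theorem 5.1 does not extend to infinite dimensions, even if (T) is added.

*Example* 5.2. Let $C=X=\ell_2$ and $x_0=0$. Let $I=\{0,1\}\times\{2,3,\dots,\infty\}$, metrized as two convergent sequences with their limits. Put $C_{0,\infty}=C_{1,\infty}=X$ and

$$C_{0,n}=\{z:|z_n|\le2^{-n}\},\qquad C_{1,n}=\{z:|z_n-z_1/n|\le2^{-n}\}.$$

The origin is interior to every member. So $\Sigma_I=\{0\}$, all finite subsystems have the strong CHIP at $0$, and every $(\mathrm T_J)$ holds.

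For fixed $z$, the distances to $C_{0,n}$ and $C_{1,n}$ are at most $|z_n|$ and $|z_n-z_1/n|$, and both tend to $0$. For distinct indices $i_n$ it follows that $\operatorname{Li}_nS_{J\cup\{i_n\}}\supseteq\operatorname{int}S_J\ni0$. So every $(\mathrm L_J)$ holds as well.

However, each $z\in S$ satisfies $|z_1|\le n2^{1-n}$ for all $n\ge2$, and hence $z_1=0$. Thus $e_1\in N(0;S)\setminus\Sigma_I$. ∎

## REFERENCES

[1] A. Bakan, F. Deutsch, and W. Li, *Strong CHIP, normality, and linear regularity of convex sets*, Trans. Amer. Math. Soc., 357 (2005), pp. 3831–3863.

[2] S. Caro and A. Hantoute, *Explicit data-dependent characterizations of the subdifferential of convex pointwise suprema and optimality conditions*, arXiv:2602.12821, 2026.

[3] R. Correa, A. Hantoute, and M. A. López-Cerdá, *Moreau–Rockafellar-type formulas for the subdifferential of the supremum function*, SIAM J. Optim., 29 (2019), pp. 1106–1130.

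[4] F. Deutsch, W. Li, and J. Ward, *A dual approach to constrained interpolation from a convex subset of Hilbert space*, J. Approx. Theory, 90 (1997), pp. 385–414.

[5] D. H. Fang, C. Li, and K. F. Ng, *Constraint qualifications for extended Farkas's lemmas and Lagrangian dualities in convex infinite programming*, SIAM J. Optim., 20 (2009), pp. 1311–1332.

[6] R. C. James, *Weak compactness and reflexivity*, Israel J. Math., 2 (1964), pp. 101–119.

[7] C. Li and K. F. Ng, *Constraint qualification, the strong CHIP, and best approximation with convex constraints in Banach spaces*, SIAM J. Optim., 14 (2003), pp. 584–607.

[8] C. Li and K. F. Ng, *Strong CHIP for infinite system of closed convex sets in normed linear spaces*, SIAM J. Optim., 16 (2005), pp. 311–340.

[9] C. Li, K. F. Ng, and T. K. Pong, *The SECQ, linear regularity, and the strong CHIP for an infinite system of closed convex sets in normed linear spaces*, SIAM J. Optim., 18 (2007), pp. 643–665.

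[10] B. S. Mordukhovich and H. M. Phan, *Tangential extremal principles for finite and infinite systems of sets, II: Applications to semi-infinite and multiobjective optimization*, arXiv:1101.4176, 2011.

[11] T. J. Ransford, *A short elementary proof of the Bishop–Stone–Weierstrass theorem*, Math. Proc. Cambridge Philos. Soc., 96 (1984), pp. 309–311.

[12] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[13] Z. Wei and Q. He, *Normal property, Jamenson property, CHIP and linear regularity for an infinite system of convex sets in Banach spaces*, arXiv:1308.2520, 2013.

[14] K. Yosida and E. Hewitt, *Finitely additive measures*, Trans. Amer. Math. Soc., 72 (1952), pp. 46–66.
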